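# Boosting with Structural Sparsity Converges at Optimal Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duchi and Singer proved that their versions of AdaBoost and GradBoost with ℓ₁, ℓ₁/ℓ₂ and ℓ₁/ℓ∞ penalties converge over a finite hypothesis class, and left the rate open. We obtain optimal rates for all of these algorithms, over classes of any cardinality, when each round updates one hypothesis chosen by its score. With a fixed penalty and unmodified updates, the error after $T$ rounds is $O(1/T)$. Faster rates hold when the sublevel sets shrink, and under quadratic growth the number of rounds is polylogarithmic in the accuracy. With a decreasing penalty, the same updates come within $O(B^2/T)$ of every predictor of norm at most $B$, simultaneously for all $B\ge1$ and uniformly in the target penalty. Both results follow from a new bound on the rate at which boosting can induce features, valid for every mixed norm. We give matching lower bounds for the polynomial rates. We also show that updating every hypothesis infinitely often does not ensure convergence over a countable class.

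**Keywords:** Boosting, greedy coordinate descent, group sparsity, convergence rates, infinite hypothesis classes.

## 1. Introduction and problem setting

Boosting is typically run over a class of base hypotheses that is too large to enumerate, so a useful convergence guarantee should not depend on the size of the class. Duchi and Singer (2009) derived boosting updates for sparsity-inducing penalties, including mixed norms that tie together the weights of a hypothesis across tasks or classes. Their Theorem 11 states that these algorithms converge to the optimum if the class is finite and every hypothesis is updated infinitely often. They leave convergence rates as an open problem. In this paper we remove the finiteness assumption and determine the rates when hypotheses are selected by the progress bounds of their Sec. 8.

We are given $m$ examples and an arbitrary set of hypotheses. Hypothesis $j$ takes the value $x_{i,j}\in[-1,1]$ on example $i$. A predictor is a matrix $W$ with a row $w_j\in\mathbb R^k$ for each hypothesis. Only finitely many rows are nonzero, and we call these rows *active*. Writing $z_{i,r}=\sum_j x_{i,j}w_{j,r}$, the multitask and multiclass losses are

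$$
L(W)=\frac1m\sum_{i=1}^m\sum_{r=1}^k\log\big(1+e^{-y_{i,r}z_{i,r}}\big)
\qquad\text{and}\qquad
L(W)=\frac1m\sum_{i=1}^m\log\sum_{r=1}^k e^{z_{i,r}-z_{i,y_i}} .
$$

Binary classification is the first of these with $k=1$. Rows are measured in an $\ell_p$ norm, $1\le p\le\infty$, and the objective is

$$
Q(W)=L(W)+\lambda\|W\|,\qquad \|W\|=\sum_j\|w_j\| .
$$

Duchi and Singer sum over the examples, so their $\lambda$ is $m$ times ours. We write $Q^\star=\inf Q$. The infimum need not be attained.

Our first result, Theorem 4, treats the original updates with a fixed penalty. It bounds the number of rounds and the number of active rows in terms of the diameters of the sublevel sets of $Q$. Starting from zero, accuracy $\varepsilon$ takes $O(1/(\lambda^2\varepsilon))$ rounds. As $\varepsilon\to0$, the factor $1/\lambda$ can be replaced by the norm of the optimum. Under quadratic growth, $O(\log^5(1/\varepsilon))$ rounds suffice.

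Our second result, Theorem 6, removes the dependence on $1/\lambda$ and on sublevel sets. If the penalty is lowered toward $\lambda$ on a simple schedule, then after $T$ rounds

$$
Q(W^{T+1})\le Q(U)+O\!\left(\frac{\|U\|^2+\|U\|}{T}\right)\qquad\text{for every predictor }U .
$$

This holds even for $\lambda=0$. None of the bounds depends explicitly on the number of hypotheses or examples, and all of them allow an approximate weak learner. They do require score-based selection in place of the arbitrary order allowed in Theorem 11. Theorem 8 shows that some restriction on the order is unavoidable for infinite classes.

Sec. 2 recalls the updates and relates their scores to the objective. Sec. 3 proves the bound on feature induction. Secs. 4 and 5 apply it to fixed and decreasing regularization, and Sec. 6 gives the lower bounds.

**Related work:** The updates descend from those of Collins et al. (2002) and Dudík et al. (2007). For GradBoost, selection by score is the Gauss–Southwell-q rule of Tseng and Yun (2009). General analyses of greedy proximal coordinate methods, such as those of Nutini et al. (2015) and Hong et al. (2017), give rates that deteriorate with the number of blocks. Dhillon et al. (2011) study a rule based on step length, and Fang et al. (2020) study which coordinates greedy descent selects. For an infinite dictionary, Dudík et al. (2012) reach approximate optimality in $O(1/\varepsilon^2)$ coordinate steps.

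The closest work is that of Karimireddy et al. (2019). For the scalar ℓ₁ penalty they prove a dimension-free rate $O(D^2/T)$, where $D$ is the largest ℓ₁ distance from the initial sublevel set to the minimizers. They also prove a linear rate under ℓ₁ strong convexity or a proximal Polyak–Łojasiewicz condition. They modify the update so that a weight stops at zero instead of changing sign, and their proof counts the steps that end at zero. A row of weights can change direction without passing through zero, so this count does not extend to mixed norms. Our argument needs no modification of the update and covers all mixed norms and the exponential bounds of AdaBoost. Moreover, Theorem 6 replaces $D$ by the norm of an arbitrary comparator, which is an improvement in the scalar case as well.

Dimension-free rates are also known for methods that may change many weights in a round. These include steepest descent in the ℓ₁ norm (Song et al., 2017; Moucer et al., 2024). They also include methods that rescale the whole predictor, which attain comparator bounds like ours (Zhang et al., 2012; Mukherjee et al., 2013; Harchaoui et al., 2015). Here a round changes one row only. Decreasing the penalty in stages is a standard idea (Friedman et al., 2007; Zhao and Yu, 2007; Xiao and Zhang, 2013). Our contribution is its analysis for single-row updates, with no assumption on the hypotheses beyond boundedness.

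## 2. Scoring and selecting hypotheses

Fix $W$, and let $g_j\in\mathbb R^k$ be the gradient of $L$ with respect to row $j$. Duchi and Singer (2009, Lemmas 1, 5, 7 and 9) show that adding $v$ to row $j$ changes $L$ by at most $M_j(v)$, defined as follows. For AdaBoost,

$$
M_j(v)=a_j\sum_{r=1}^k\Big[\mu^+_{r,j}\big(e^{-v_r/a_j}-1\big)+\mu^-_{r,j}\big(e^{v_r/a_j}-1\big)\Big].
$$

Here $\mu^-_{r,j}$ and $\mu^+_{r,j}$ are the sample averages of the positive and negative parts of the derivative of an example's loss with respect to $w_{j,r}$. Thus $g_{j,r}=\mu^-_{r,j}-\mu^+_{r,j}$. The template must satisfy $a_j\max_i|x_{i,j}|\le1$, with $1/2$ in place of $1$ for the multiclass loss. For GradBoost,

$$
M_j(v)=g_j\cdot v+\frac{\|v\|_2^2}{8ma_j},\qquad a_j\sum_i x_{i,j}^2\le1,
$$

with $4$ in place of $8$ for the multiclass loss. We allow any such templates with $a_j\ge1/2$ for AdaBoost and $a_j\ge1/m$ for GradBoost. In particular, the largest admissible templates are allowed.

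The *score* of row $j$ is

$$
\sigma_j=\max_v\ \big\{\lambda\|w_j\|-\lambda\|w_j+v\|-M_j(v)\big\}\ \ge0,
$$

and the update adds a maximizing $v$ to the row. The maximum is attained when $\lambda>0$, because $M_j$ is continuous and bounded below. We compare the score with the linearized gain

$$
\psi_j(v)=\lambda\|w_j\|-\lambda\|w_j+v\|-g_j\cdot v .
$$

Put $G=k$ for the multitask loss and $G=2$ for the multiclass loss. Then $\|g_j\|_1\le G$, so $W=0$ is optimal if $\lambda\ge G$. We therefore assume that the target penalty is at most $G$. The next lemma, proved in Appendix A, allows the larger range needed in Sec. 5.

**Lemma 1 (Progress bound)** *Let $0<\lambda\le2G$. Put $\kappa=6G$ for AdaBoost and $\kappa=\frac14\max\{1,k^{1-2/p}\}$ for GradBoost. For every $W$ and $j$:*

*(a) Updating row $j$ decreases $Q$ by at least $\sigma_j$.*

*(b) For all $v\in\mathbb R^k$, we have $\sigma_j\ge\psi_j(v)-\kappa\|v\|^2$.*

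Lemmas 2 and 3 and Theorems 4 and 6 hold for any nonnegative, convex, differentiable loss, any row norm, and any updates with these two properties. In Theorem 6, $G$ may then be any positive bound on the dual norms of the row gradients at zero.

Fix $\gamma\in(0,1]$. We call the selection of a row *greedy* if its score $\Delta$ satisfies

$$
\sigma_j\le\Delta\ \text{ for every active row } j,\qquad \gamma^2\sigma_j\le\Delta\ \text{ for every row } j. \tag{1}
$$

In other words, the weak learner proposes a new hypothesis whose score is within a factor $\gamma^2$ of the best, and this proposal competes with the hypotheses already in the model. Scores are bounded by $Q(W)$, so a greedy selection always exists when $\gamma<1$. Round $t$ takes $W^t$ to $W^{t+1}$. We denote its score by $\Delta_t$ and the number of active rows of $W$ by $N(W)$.

**Lemma 2 (Comparison bound)** *Suppose that Eq. (1) holds at $W$ for a number $\Delta\ge0$. For a predictor $U$, let $A(W,U)$ be the number of active rows of $W$ with $u_j\ne w_j$. Then*

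$$
Q(W)-Q(U)\le A(W,U)\,\Delta+\frac{2\sqrt{\kappa\Delta}}{\gamma}\,\|W-U\| .
$$

**Proof** We may assume that $\Delta>0$, since the case $\Delta=0$ follows by taking a limit. Convexity of $L$ gives $Q(W)-Q(U)\le\sum_j\psi_j(u_j-w_j)$. Each $\psi_j$ is concave and vanishes at zero. Put $d=\sqrt{\Delta/\kappa}$, and consider a row with $v=u_j-w_j\ne0$.

Suppose first that the row is active. If $\|v\|\le d$, then Lemma 1(b) gives $\psi_j(v)\le\Delta+\kappa d\|v\|$. If $\|v\|>d$, then concavity and Lemma 1(b) give

$$
\psi_j(v)\le\frac{\|v\|}{d}\,\psi_j\!\Big(\frac{d\,v}{\|v\|}\Big)\le\frac{\|v\|}{d}\,(\Delta+\kappa d^2)=2\kappa d\|v\| .
$$

If the row is inactive, then $\psi_j$ is positively homogeneous. Rescaling $v$ to length $d/\gamma$ gives $\psi_j(v)\le2\kappa d\|v\|/\gamma$, whatever the length of $v$. Since $\kappa d=\sqrt{\kappa\Delta}$, summing over the rows proves the lemma. ■

Without its first term, Lemma 2 would yield the usual recursion for a $1/T$ rate. That term cannot be dropped. Take a binary problem whose gradient vanishes at zero, and give $N$ copies of one hypothesis cancelling weights $\pm1/N$. The error is $\lambda$, yet no score exceeds $\lambda/N$. A single round therefore has no dimension-free progress guarantee, and we must control the number of active rows along the run.

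## 3. Bounding the rate of feature induction

The idea is to apply Lemma 2 with a *later iterate* as the comparator. Consider a stretch of rounds whose scores do not fall much below the first score $\Delta$. Each round gains nearly $\Delta$ or more. The first term of Lemma 2 accounts for such a gain only when the round changes a row that was active at the start. All inductions must therefore be paid for by the second term, which does not grow with the length of the stretch.

**Lemma 3 (Induction bound)** *Suppose that rounds $a,\dots,b-1$ are greedy updates for the same objective, each with score at least $x>0$. Suppose also that any two of $W^a,\dots,W^b$ are at distance at most $D$. Then for every $\zeta\in(0,1)$,*

$$
N(W^b)\le N(W^a)+2\zeta(b-a)+\frac{2D}{\gamma\zeta}\sqrt{\frac{\kappa}{x}} .
$$

**Proof** Assume that $b>a$. We divide the rounds into windows. Let $t_0=a$. Given $t_i<b$, let $t_{i+1}$ be the first round in $(t_i,b)$ whose score is less than $(1-\zeta)^2\Delta_{t_i}$, and let $t_{i+1}=b$ if there is none.

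Put $h_i=t_{i+1}-t_i$. Let $I_i$ be the number of rows that are inactive in $W^{t_i}$ and active in $W^{t_{i+1}}$. The two matrices differ in at most $h_i$ rows, so $A(W^{t_i},W^{t_{i+1}})\le h_i-I_i$. Lemmas 1(a) and 2 give

$$
(1-\zeta)^2\Delta_{t_i}h_i\ \le\ Q(W^{t_i})-Q(W^{t_{i+1}})\ \le\ (h_i-I_i)\Delta_{t_i}+\frac{2D}{\gamma}\sqrt{\kappa\Delta_{t_i}} .
$$

Hence

$$
I_i\le2\zeta h_i+\frac{2D}{\gamma}\sqrt{\frac{\kappa}{\Delta_{t_i}}} .
$$

Each number $\Delta_{t_i}^{-1/2}$ is at most $1-\zeta$ times the corresponding number for the next window, and the last one is at most $x^{-1/2}$. Their sum is therefore at most $x^{-1/2}/\zeta$. The lemma follows from $N(W^b)\le N(W^a)+\sum_iI_i$. ■

## 4. Convergence properties with fixed regularization

In this section $\lambda>0$ is fixed and every round is a greedy update. Write $\varepsilon_t=Q(W^t)-Q^\star$, and assume that $\varepsilon_1>0$. Let $T(\varepsilon)$ be the number of rounds $t$ with $\varepsilon_t>\varepsilon$. Define

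$$
D(\varepsilon)=\sup\big\{\|W-U\|\ :\ Q(W),Q(U)\le Q^\star+\varepsilon\big\}\ \le\ \frac{2(Q^\star+\varepsilon)}{\lambda}. \tag{2}
$$

**Theorem 4** *Let the hypothesis class be arbitrary, and let $W^1$ have $s$ active rows. For $l\ge0$ put*

$$
e_l=2^{-l}\varepsilon_1,\qquad \chi_l=\frac{4\kappa D(e_l)^2}{\gamma^2e_l},\qquad Y_l=\Big(s^{1/4}+10\sum_{i=0}^l\chi_i^{1/4}\Big)^4 .
$$

*For every variant of AdaBoost and GradBoost, at most $4Y_l$ rounds start with $\varepsilon_t\in(e_l/2,e_l]$. During these rounds the model has at most $Y_l$ active rows. In particular,*

$$
T(2^{-I}\varepsilon_1)\le4\sum_{l=0}^{I-1}Y_l .
$$

**Proof** Call the rounds with $\varepsilon_t\in(e_l/2,e_l]$ phase $l$. They are consecutive, since $\varepsilon_t$ never increases. We use induction on $l$, including in the claim the matrix produced by the last round of a phase. With $Y_{-1}=s$, we may thus assume that phase $l$ is nonempty and begins at a round $a$ with $N(W^a)\le Y_{l-1}$.

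Let $a,\dots,b-1$ be any finite initial segment of the phase. Abbreviate $e=e_l$ and $\chi=\chi_l$, which is positive because the phase is nonempty. Set

$$
Y=4\chi+\max_{a\le t\le b}N(W^t),\qquad x=\frac{e}{4Y}.
$$

Applying Lemma 2 along a minimizing sequence of comparators gives, for $a\le t<b$,

$$
\frac e2<\varepsilon_t\le N(W^t)\Delta_t+\sqrt{\chi e\Delta_t}\, .
$$

If $\Delta_t<x$, both terms on the right would be at most $e/4$. So every score in the segment is at least $x$. The total decrease of $Q$ is at most $e$, and therefore

$$
b-a\le e/x=4Y. \tag{3}
$$

Now apply Lemma 3 to each initial part of the segment, with $D=D(e)$ and $\zeta=\frac12(\chi/Y)^{1/4}$. We obtain

$$
\max_{a\le t\le b}N(W^t)\le N(W^a)+8\zeta Y+\frac{2\sqrt{\chi Y}}{\zeta}=N(W^a)+8\chi^{1/4}Y^{3/4}.
$$

Since $4\chi\le Y$, we also have $4\chi\le2\chi^{1/4}Y^{3/4}$. Hence $Y\le N(W^a)+10\chi^{1/4}Y^{3/4}$. Dividing by $Y^{3/4}$ and using $N(W^a)\le Y$ gives

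$$
Y^{1/4}\le N(W^a)^{1/4}+10\chi^{1/4}\le Y_l^{1/4}.
$$

Together with Eq. (3), this bounds the length and the model size of every initial segment, and hence of the whole phase. ■

The following corollary makes the rates explicit. Here and below, $C$ denotes an absolute constant and $C_\nu$ a constant that depends only on $\nu$.

**Corollary 5** *Let $0<\varepsilon<\varepsilon_1$ and $I=\lceil\log_2(\varepsilon_1/\varepsilon)\rceil$.*

*(i) Suppose that $D(e)\le D_0e^\nu$ for all $0<e\le\varepsilon_1$. Then*

$$
T(\varepsilon)\le32sI+\frac{\kappa D_0^2}{\gamma^2}\cdot
\begin{cases}C_\nu\,\varepsilon^{-(1-2\nu)}&\text{if }0\le\nu<1/2,\\[2pt] C\,I^5&\text{if }\nu=1/2.\end{cases}
$$

*(ii) If $W^1=0$, then with no further assumption*

$$
T(\varepsilon)\le\frac{C\kappa\,Q(0)^2}{\gamma^2\lambda^2\varepsilon}.
$$

*(iii) For the logistic losses of Sec. 1, $\|W\|$ tends to a limit $B^\star$ as $Q(W)\to Q^\star$, and*

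$$
\limsup_{\varepsilon\to0}\ \varepsilon\,T(\varepsilon)\le\frac{C\kappa(B^\star)^2}{\gamma^2}.
$$

**Proof** For $l<I$ we have $e_l\ge2^{I-1-l}\varepsilon$. Under the assumption of (i),

$$
\chi_l\le\frac{4\kappa D_0^2}{\gamma^2}\,\varepsilon^{-(1-2\nu)}\,2^{-(1-2\nu)(I-1-l)} .
$$

Substitute this into Theorem 4 and use $(u+v)^4\le8u^4+8v^4$. Both sums are geometric when $\nu<1/2$, and each has at most $I$ terms when $\nu=1/2$. This proves (i). Part (ii) is the case $\nu=0$, by Eq. (2).

For (iii), note that the predictions $(z_{i,r})$ stay in a bounded subset of $\mathbb R^{m\times k}$ along any minimizing sequence. On every line in this space, the loss is either strictly convex or constant. If two minimizing sequences had limiting predictions with different losses, their midpoints would eventually have objective below $Q^\star$. So $L(W)$ has a limit as $Q(W)\to Q^\star$, and hence so does $\|W\|=(Q(W)-L(W))/\lambda$. It follows that $\limsup_l e_l\chi_l\le16\kappa(B^\star)^2/\gamma^2$. The geometric sums above now give the claim, since $s$ and any fixed number of initial $\chi_l$ contribute only $O(I)=o(1/\varepsilon)$. ■

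The case $\nu=1/2$ covers quadratic growth, that is, $Q(W)-Q^\star\ge\mu\|W-W^\star\|^2$ on the initial sublevel set. Starting from zero, the algorithms then use $O(\kappa I^5/(\gamma^2\mu))$ rounds, and by Theorem 4 they hold $O(\kappa I^4/(\gamma^2\mu))$ active rows throughout these rounds.

## 5. Boosting with decreasing regularization

Corollary 5(iii) involves only the norm of the optimum, but it is asymptotic. We now obtain a bound of this kind at every round, against every comparator. For $\eta>0$ let

$$
Q^\eta(W)=Q(W)+\eta\|W\| .
$$

The algorithm of Fig. 1 runs the same updates on $Q^\eta$ and halves $\eta$ whenever the selected score is small. It does not need to know the horizon or the norm of the comparator.

```
INPUT: regularization 0 ≤ λ ≤ G; weak learner quality γ
DEFINE c = 2^(-15),  η_l = G·2^(-l),  x_l = (c·γ·η_l)²/κ
SET W¹ = 0,  l = 0
FOR t = 1, 2, ...
    // Scores and updates use the penalty λ + η_l
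    CHOOSE a row greedily, as in Eq. (1), with score Δ_t
    IF Δ_t > x_l
        UPDATE that row to obtain W^(t+1)
    ELSE
        SET W^(t+1) = W^t,  l = l + 1
```

Figure 1: AdaBoost or GradBoost with decreasing regularization.

**Theorem 6** *For every hypothesis class, every $0\le\lambda\le G$, every $T\ge1$ and every predictor $U$, the algorithm of Fig. 1 satisfies*

$$
Q(W^{T+1})\le Q(U)+\frac{1}{T}\left(\frac{432\,\kappa\|U\|^2}{c^2\gamma^2}+18\,G\|U\|\right).
$$

**Proof** Put $B=\|U\|$. Call the rounds that use $\eta_l$ stage $l$, and let round $T$ belong to stage $J$. Zero minimizes $Q^{\eta_0}$, so stage 0 consists of a single round with no update. If $J=0$, the claim follows from $Q(0)-Q(U)\le GB$. Assume that $J\ge1$.

The current penalized value $Q^{\eta_l}(W^t)$ never increases, either at an update or at a change of stage, and it bounds $Q(W^t)$ from above. We may therefore assume that it exceeds $Q(U)$ throughout, up to and including $Q^{\eta_J}(W^{T+1})$.

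*The end of a stage.* For $l<J$, let $V_l$ be the matrix at the end of stage $l$, and let $N_l=N(V_l)$. At $V_l$, Eq. (1) holds for $Q^{\eta_l}$ with $\Delta=x_l$. For every $W$, Lemma 2 gives

$$
Q^{\eta_l}(V_l)\le Q^{\eta_l}(W)+N_lx_l+2c\eta_l\big(\|V_l\|+\|W\|\big).
$$

Since $2c\le1/2$ and $\eta_{l+1}=\eta_l/2$, it follows that

$$
Q^{\eta_{l+1}}(V_l)\le Q(W)+\tfrac32\eta_l\|W\|+N_lx_l\qquad\text{for every }W. \tag{4}
$$

*A first bound on the length of a stage.* Let $P=\kappa B/(c^2\gamma^2G)$, so that $P2^lx_l=B\eta_l$. For $1\le l\le J$ define

$$
H_l=4N_{l-1}+3P2^l .
$$

Taking $W=U$ in Eq. (4) for stage $l-1$ gives

$$
Q^{\eta_l}(V_{l-1})\le Q(U)+H_lx_l. \tag{5}
$$

Each update in stage $l$ gains more than $x_l$, so the stage makes at most $H_l$ updates through round $T$. For $1\le l<J$ we conclude that

$$
N_l\le N_{l-1}+H_l,\qquad H_{l+1}\le4N_{l-1}+4H_l+6P2^l\le6H_l. \tag{6}
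$$

*The norms of the iterates.* To improve the factor 6 by means of Lemma 3, we need to bound the iterates within a stage. We get this bound from the following stage. Let $1\le l\le J-2$, and let $W$ be any iterate of stage $l$, including $V_{l-1}$ and $V_l$. Use $W$ as the comparator in Eq. (4) for stage $l+1$:

$$
Q(U)<Q^{\eta_{l+2}}(V_{l+1})\le Q^{\eta_l}(W)-\tfrac14\eta_l\|W\|+\tfrac14N_{l+1}x_l .
$$

By Eq. (5), $Q^{\eta_l}(W)\le Q(U)+H_lx_l$. By Eq. (6), $N_{l+1}\le N_{l-1}+7H_l\le8H_l$. Therefore

$$
\|W\|\le12H_lx_l/\eta_l .
$$

*An improved bound on the length of a stage.* Apply Lemma 3 to the updates of stage $l$, with $x=x_l$, $D=24H_lx_l/\eta_l$ and $\zeta=1/32$. Since $\sqrt{\kappa x_l}=c\gamma\eta_l$,

$$
N_l\le N_{l-1}+\Big(2\zeta+\frac{48c}{\zeta}\Big)H_l\le N_{l-1}+\frac{H_l}{8}.
$$

Thus $H_{l+1}\le\frac32H_l+3P2^l$ for $1\le l\le J-2$. We have $H_1=6P$, so induction gives $H_l\le6P2^l$ for $1\le l\le J-1$. Also $H_J\le18P2^J$, by Eq. (6) if $J\ge2$ and directly if $J=1$.

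Each stage contains at most one round without an update. Hence

$$
T\le J+1+\sum_{l=1}^JH_l\le(1+24P)\,2^J .
$$

Finally, Eq. (5) gives

$$
Q(W^{T+1})-Q(U)\le H_Jx_J\le18\,GB\,2^{-J}\le\frac{18\,GB\,(1+24P)}{T},
$$

which is the stated bound. ■

At the level of generality described after Lemma 1, the decreasing penalty cannot be omitted. Let $L(w)=\frac12\|f-\sum_jw_jh_j\|^2$ for unit vectors $h_j$ in a Hilbert space, and let $\lambda=0$. Exact coordinate minimization has the properties of Lemma 1 with $\kappa=1/2$, and we may take $G=\|f\|$. For $f$ in the closed convex hull of the vectors $\pm h_j$, Theorem 6 gives a residual of norm $O(T^{-1/2})$. With no added penalty the algorithm is matching pursuit, whose worst-case exponent is about $0.182$ (Klusowski and Siegel, 2023). For this quadratic problem, a different greedy expansion with the optimal exponent is due to Livshits (2006).

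## 6. Lower bounds

We first show that no method that adds one hypothesis per round can improve the polynomial rates above. The argument follows the sparsity lower bounds of Shalev-Shwartz et al. (2010), adapted to the penalized logistic loss and its sublevel sets. Both theorems of this section are proved in Appendix B.

**Theorem 7** *There are absolute constants $c',C>0$ with the following property. For every $0<\lambda\le1/8$ and every integer $T\ge\lambda^{-2}$, there is a binary problem with finitely many hypotheses such that:*

*(i) Every $w$ with at most $T$ nonzero weights has $Q(w)-Q^\star\ge c'/(\lambda^2T)$.*

*(ii) For $0<e\le Q(0)-Q^\star$, we have $D(e)\le C\min\{1/\lambda,\sqrt{Te}\}$.*

Minimizers of this problem have norm at most $1/\lambda$, so (i) matches Corollary 5(ii) and Theorem 6. Next, put $\varepsilon=c'/(2\lambda^2T)$. Part (ii) gives $D(e)\le C\lambda^{-1}(e/\varepsilon)^\nu$ for every $\nu\in[0,1/2]$. For fixed $\gamma$ and $\nu<1/2$, Corollary 5(i) then gives $T(\varepsilon)=O(T)$ from a zero start, while (i) forces $T(\varepsilon)\ge T$. Thus each polynomial rate in Corollary 5(i) is optimal up to a constant.

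For the multitask variants of Duchi and Singer, the dependence on $k$ is optimal too. Take $k$ copies of the binary task, with penalty $k^{1-1/p}\lambda$. By Hölder's inequality the objective is at least the sum of the $k$ binary objectives, with equality when the columns agree. The lower bound is therefore multiplied by $k$. So is the upper bound of Corollary 5(ii), for GradBoost with $p\in\{2,\infty\}$ and for AdaBoost with $p=\infty$.

Our last theorem shows that the finiteness assumption cannot simply be deleted from Theorem 11 of Duchi and Singer. The construction makes large excursions through many steps of negligible cost. The same idea underlies counterexamples for products of projections (Kopecká and Müller, 2014).

**Theorem 8** *Let $0<\lambda<1/2$ and $\theta>0$. For either ℓ₁-regularized AdaBoost or GradBoost, there is a problem with one example and countably many hypotheses, together with a run from zero, such that every hypothesis is updated infinitely often and $Q(w^t)\ge\log2-\theta$ for all $t$. The optimal value of the problem is*

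$$
Q^\star=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)<\log2 .
$$

## 7. Conclusion

With score-based selection, every variant of regularized AdaBoost and GradBoost converges over an arbitrary hypothesis class at an optimal dimension-free rate. A decreasing penalty makes the bound depend only on the norm of the comparator, and extends it to the unregularized loss. We have not optimized the absolute constants, which are large, and our analysis does not cover templates that change many rows at once. We do not know whether the fifth power of the logarithm in Corollary 5(i) can be reduced to the first for all mixed norms.

## Appendix A. Progress bounds

**Proof of Lemma 1** Part (a) holds because $M_j$ bounds the change in $L$ from above.

For GradBoost, $ma_j\ge1$ gives $M_j(v)\le g_j\cdot v+\frac14\|v\|_2^2\le g_j\cdot v+\kappa\|v\|^2$, which implies (b).

For AdaBoost, the derivatives of an example's loss with respect to its $k$ predictions have absolute values summing to at most $G$. Hence $\sum_r(\mu^+_{r,j}+\mu^-_{r,j})\le G$. If $\|v\|\le1/2$, then $|v_r|/a_j\le1$ for all $r$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

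$$
M_j(v)\le g_j\cdot v+\frac{G}{a_j}\|v\|_\infty^2\le g_j\cdot v+2G\|v\|^2,
$$

which implies (b). If $\|v\|>1/2$, then $\psi_j(v)\le(\lambda+G)\|v\|\le6G\|v\|^2$, and (b) follows from $\sigma_j\ge0$. ■

## Appendix B. Proofs of the lower bounds

Throughout this appendix, $\phi(z)=\log(1+e^{-z})$.

**Proof of Theorem 7** Let $\xi$ be uniform on $\{-1,1\}^n$, let $z_0=\log3$, and define

$$
\beta(z,z')=\phi(z)-\phi(z')-\phi'(z')(z-z') .
$$

We first show that there is an absolute constant $c_1\in(0,1)$ with the following property. If $Z$ and $Z'$ are affine functions of $\xi$ and $\mathbb E(Z'-z_0)^2\le1$, then

$$
\mathbb E\,\beta(Z,Z')\ge c_1\min\{\mathbb E(Z-Z')^2,1\}. \tag{7}
$$

The difference $X=Z-Z'$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\frac12\mathbb EX^2$ with probability at least $1/12$. By Chebyshev's inequality, $|Z'|>7$ with probability at most $1/25$. Since $\phi$ is convex and $\phi''$ has a positive lower bound on $[-8,8]$, there is a $c_0\in(0,1)$ such that $\beta(z,z')\ge c_0\min\{(z-z')^2,1\}$ whenever $|z'|\le7$. So Eq. (7) holds with $c_1=c_0/48$.

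Now put $b=4\lambda$ and $n=\lceil T/c_1\rceil$. Take one example for each $\xi$, with label $+1$ and features $x_{\xi,j}=b+\xi_j/2$. A vector $w$ with $S=\sum_jw_j$ has margin $Z_w=bS+\frac12\sum_jw_j\xi_j$. Let $Q_0=\phi(z_0)+z_0/4$. We have $\phi'(z_0)=-1/4$ and $\lambda\|w\|_1\ge\mathbb EZ_w/4$. Therefore

$$
Q(w)\ge Q_0+\mathbb E\,\beta(Z_w,z_0)\ge Q_0+c_1\min\{\mathbb E(Z_w-z_0)^2,1\}. \tag{8}
$$

If $w$ has at most $T$ nonzero entries, then $\|w\|_2^2\ge S^2/T$. Since $b^2T\ge16$,

$$
\mathbb E(Z_w-z_0)^2\ge(bS-z_0)^2+\frac{S^2}{4T}\ge\frac{z_0^2}{1+4b^2T}\ge\frac1{5b^2T}.
$$

On the other hand, the choice $w_j=z_0/(bn)$ for all $j$, together with $\phi''\le1/4$, gives

$$
Q^\star\le Q_0+\frac{z_0^2}{32b^2n}\le Q_0+\frac{c_1}{20b^2T}. \tag{9}
$$

These bounds prove (i).

Let $w^\star$ be a minimizer. Eqs. (8) and (9) show that $\mathbb E(Z_{w^\star}-z_0)^2\le1$. The optimality condition at $w^\star$ and Eq. (7) then give

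$$
Q(w)-Q^\star\ge\mathbb E\,\beta(Z_w,Z_{w^\star})\ge c_1\min\Big\{\frac{\|w-w^\star\|_1^2}{4n},\,1\Big\}.
$$

Hence $D(e)\le4\sqrt{ne/c_1}$ for $e<c_1$. By Eq. (2), $D(e)\le2/\lambda$ for all $e\le Q(0)-Q^\star$. When $e\ge c_1$, we also have $2/\lambda\le2\sqrt{Te/c_1}$. This proves (ii). ■

**Proof of Theorem 8** Let the single example have label $+1$. Put $q(z)=1/(1+e^z)$, and define $Z>0$ by $q(Z)=\lambda$. For $\tau\in(0,Z]$, let hypothesis $\tau$ take the value $h_\tau=\lambda/q(\tau)\le1$. In terms of $u_\tau=h_\tau w_\tau$ and the margin $z=\sum_\tau u_\tau$,

$$
Q=\phi(z)+\sum_\tau q(\tau)|u_\tau| .
$$

Any class of these hypotheses that contains hypothesis $Z$ has $Q^\star=\phi(Z)+\lambda Z$, which is the stated value. With the largest admissible templates, the update of a nonnegative $u_\tau$ is

$$
u_\tau\leftarrow\big[u_\tau+\log q(z)-\log q(\tau)\big]_+\quad\text{or}\quad u_\tau\leftarrow\big[u_\tau+4q(z)-4q(\tau)\big]_+
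$$

for AdaBoost and GradBoost, respectively. Both $\log q$ and $4q$ are strictly decreasing and 1-Lipschitz. This has three consequences.

(a) An update moves $z$ toward $\tau$ without passing it. If $z<\tau$, repeated updates make $z$ tend to $\tau$.

(b) If $z-u_\tau>\tau$, finitely many repeated updates set $u_\tau$ to zero.

(c) An update that starts with $|z-\tau|\le4\delta$ and moves $z$ by a distance $\rho$ decreases $Q$ by at most $\delta\rho$.

The run is a sequence of cycles. A cycle starts with $z=b<Z$ and with no active hypothesis other than $Z$. Choose an integer $n\ge1$, and put $\delta=(Z-b)/(n+3)$, $\tau_i=b+i\delta$ and $z_0=b$. The cycle has four steps.

1. For $i=1,\dots,n$, update hypothesis $\tau_i$ until the margin reaches a value $z_i\in(\tau_i-\delta/2,\tau_i]$.
2. Update hypothesis $Z$ until the margin exceeds both $Z-\delta/2$ and every $\tau<Z$ used so far. This raises the margin by an amount $r\in(5\delta/2,7\delta/2)$.
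3. Update once each inactive hypothesis that was used in an earlier cycle. These updates change nothing.
4. For $i=n,\dots,1$, update hypothesis $\tau_i$ until its weight is zero. This moves the margin from $z_i+r$ to $z_{i-1}+r$.

Steps 1 and 2 terminate by (a). Step 4 terminates by (b), because $z_{i-1}+r>\tau_i$. The cycle ends with $z=b+r<Z$ and with only hypothesis $Z$ active, so the next cycle can begin.

Every update that changes a weight starts with $|z-\tau|\le4\delta$, and the margin travels a total distance of at most $2Z$ in a cycle. By (c), the cycle decreases $Q$ by at most $2Z\delta$. Choose the successive values of $n$ so large that these decreases sum to at most $\theta$. Let the class consist of all hypotheses that are ever used. It is countable, and each of its members is updated in every cycle after the one in which it first appears. Since $Q(0)=\log2$, the theorem follows. ■
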